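# A short proof of the lower bound of 2 for deterministic on-line lot-sizing heuristics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the economic lot-sizing problem with time-invariant setup and holding costs. Van den Heuvel and Wagelmans proved that no deterministic on-line heuristic for this problem has a worst case ratio below 2. We give a simpler proof of their theorem. The problem instance is defined by a single recursion, and the heuristic is compared with two production plans: the plan with one setup, and the heuristic's own plan stretched in time. The proof needs no auxiliary lemma and no case analysis.

## 1 Introduction

In the economic lot-sizing (ELS) problem a producer has to meet a sequence of demands on time, paying a fixed amount for every setup and a holding cost for every unit kept in stock. When all demands are known, the algorithm of Wagner and Whitin (1958) finds a cheapest plan. An on-line heuristic has to decide on a setup in each period without seeing later demands, and worst case analysis measures what this lack of information can cost.

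Worst case ratios of individual lot-sizing rules were determined by, among others, Bitran et al. (1984) and Vachani (1992), and there are on-line rules with ratio 2. Axsäter (1985) showed that 2 is a lower bound for a family of rules based on linear threshold tests. The work closest to ours is that of Van den Heuvel and Wagelmans (2007, Theorem 13; published in 2010), who extended this bound to all deterministic on-line heuristics. We know of no other proof for the full class. They build an instance in phases, using a lemma on a geometric sequence to choose the demands. In each phase they distinguish three cases, according to the position of the heuristic's next setup, and estimate the increase of the heuristic cost and of the optimal cost by taking limits in two parameters.

We show that the phase-by-phase analysis can be dropped. On our instance, one explicit plan costs about as much as the heuristic spends on inventory, and a second costs about as much as it spends on setups. The cheaper of the two therefore costs at most about half as much as the heuristic's plan.

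Several ingredients come from earlier work. From Van den Heuvel and Wagelmans we keep the general shape of the instance, in which long gaps alternate with runs of demands scaled by the reciprocal of the period. The two ways of serving a run, from old stock or from a setup at its start, also occur in their cases. Charging a small constant amount until the heuristic gives in is the classical rent-or-buy argument (see Karlin et al. (1988)). Bounding the optimum by an average of several off-line solutions is also standard (see Manasse et al. (1990)). For models with delay costs instead of holding costs, Dooly et al. (2001) prove a lower bound of 2, and Bienkowski et al. (2013, Section 4) describe how to chain rent-or-buy games on widely separated time scales. Our contribution is the recursion (2) below, together with the stretched plan that allows the whole instance to be analyzed at once. The proof uses no result from these papers.

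Section 2 fixes the model and Section 3 contains the proof. Section 4 treats additive constants and bounded look-ahead, and Section 5 concludes.

## 2 Definitions and problem formulation

An instance consists of a horizon $T$ and nonnegative demands $d=(d_1,\dots,d_T)$ with $d_1>0$. A setup costs $K>0$, and keeping one unit in stock for one period costs $h>0$. It is cheapest to produce each demand at the most recent setup, so a production plan is given by its set $P\subseteq\{1,\dots,T\}$ of setup periods, where $1\in P$.

We take $K=h=1$. This is no restriction, because under general cost parameters any plan for the demands $(K/h)d$ costs exactly $K$ times what it costs for $d$ under unit parameters. The cost of plan $P$ is then

$$
C(d,P)=|P|+\sum_{t=1}^{T}\bigl(t-p(t)\bigr)d_t,\qquad\text{where } p(t)=\max\{s\in P: s\le t\}. \tag{1}
$$

We write $C^*(d)$ for the minimum of (1) over all plans and $C^H(d)$ for the cost of the plan chosen by a heuristic $H$. The *worst case ratio* of $H$ is the supremum of $C^H(d)/C^*(d)$ over all instances.

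**Definition 1** *A heuristic is on-line if its decision whether to have a setup in period $t$ is a function of $T$ and $d_1,\dots,d_t$.*

Thus on-line heuristics are deterministic, and later demands cannot alter earlier decisions. The functions are arbitrary. In particular, a heuristic may use the horizon and all of its previous setups.

## 3 A worst case instance

We present $n^2$ small demands, each of which costs about $1/n$ if it is carried from the distant past. They arrive in consecutive periods for as long as the heuristic makes no new setup. After a setup we wait until that setup, too, lies in the distant past.

**Theorem 2** (Van den Heuvel and Wagelmans) *Every on-line heuristic $H$ has a worst case ratio of at least 2.*

**Proof** Fix an integer $n\ge2$ and let $T=n^{3n^2}$. Demand is zero except in periods $t_0<t_1<\dots<t_{n^2}$. Write $s_i$ for the last setup period of $H$ up to and including period $t_i$. Start with $t_0=1$ and $d_1=1$, so that $s_0=1$, and put

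$$
t_i=\max\{t_{i-1}+1,\; n^3s_{i-1}\},\qquad d_{t_i}=\frac{1}{n\,t_i}\qquad(i=1,\dots,n^2). \tag{2}
$$

This is well defined, because $H$ is on-line and so $s_{i-1}$ is determined by the demands up to period $t_{i-1}$. The instance fits in the horizon, because $t_i\le n^3t_{i-1}$. Let $m$ be the number of distinct periods among $s_0\le s_1\le\dots\le s_{n^2}$.

*The heuristic's plan.* It has at least $m$ setups, and $s_i=s_{i-1}$ for at least $n^2-m$ indices $i\ge1$. For each such index, (2) gives $s_i\le t_i/n^3\le t_i/n$, so the holding cost $(t_i-s_i)d_{t_i}$ is at least $\frac1n\left(1-\frac1n\right)$. Hence

$$
C^H(d)\;\ge\; m+\frac{n^2-m}{n}\Bigl(1-\frac1n\Bigr)\;\ge\;\Bigl(1-\frac1n\Bigr)(m+n). \tag{3}
$$

*The plan with one setup.* If everything is produced in period 1, each of the $n^2$ demands in (2) has holding cost less than $1/n$. Hence

$$
C^*(d)\le n+1. \tag{4}
$$

*The stretched plan.* Take setups in period 1 and in the periods $n^3s_{i-1}$ for $i=1,\dots,n^2$. These are at most $m+1$ distinct periods. By (2), $t_1=n^3$ is one of them, and every later $t_i$ is one of them or equals $t_{i-1}+1$. So each of the $n^2$ demands in (2) is carried for fewer than $n^2$ periods. Each has size at most $1/(nt_1)=n^{-4}$, so the total holding cost is at most 1. Hence

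$$
C^*(d)\le m+2. \tag{5}
$$

Adding (4) and (5) gives $2C^*(d)\le m+n+3$. Together with (3) this yields

$$
\frac{C^H(d)}{C^*(d)}\;\ge\;2\Bigl(1-\frac1n\Bigr)\frac{m+n}{m+n+3}\;\ge\;2\,\frac{n-1}{n+3}, \tag{6}
$$

and the right-hand side tends to 2 as $n\to\infty$. $\square$

**Example 1** Let $n=2$ and suppose that $H$ responds with setups in periods 1 and 9 only. Then (2) places the demands $\frac1{16},\frac1{18},\frac1{144},\frac1{146}$ in periods 8, 9, 72 and 73. The stretched plan has setups in periods 1, 8 and 72. The heuristic's setup in period 9 ends a run of demands, whereas the setups in periods 8 and 72 each begin one.

## 4 Discussion and implications of the proof

The proof of Theorem 2 is complete. In this section we record two further conclusions that follow from the same argument.

### 4.1 Additive constants

The lower bound remains valid if a heuristic is allowed a fixed extra cost. Suppose that an on-line heuristic satisfies $C^H(d)\le rC^*(d)+b$ on all instances, for constants $r,b\ge0$. On the instance (2) we have $C^H(d)\ge n-1$ by (3). Dividing by $C^H(d)$ and using (6), we obtain

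$$
1\le \frac r2\cdot\frac{n+3}{n-1}+\frac{b}{n-1}.
$$

Letting $n\to\infty$ shows that $r\ge2$.

### 4.2 Heuristics with bounded look-ahead

Van den Heuvel and Wagelmans (2007, Section 6.1) neutralize a bounded look-ahead by inserting periods without demand. Their device can be built directly into the recursion.

**Proposition 3** *Let $l\ge0$ be a fixed integer. If the setup decision of $H$ for period $t$ is a function of $T$ and the demands up to period $t+l$, then $H$ has a worst case ratio of at least 2.*

**Proof** Let $M=(l+1)n^3$ and $T=M^{n^2}$, and replace the recursion in (2) by

$$
t_i=\max\{t_{i-1}+l+1,\;Ms_{i-1}\}.
$$

The $l$ periods after $t_{i-1}$ have zero demand whatever $H$ does, so $s_{i-1}$ is again determined before $t_i$ is chosen. Moreover, $t_1=M$ and $t_i\le Mt_{i-1}$. The derivations of (3) and (4) are unchanged.

In the stretched plan, take setups in period 1 and in the periods $Ms_{i-1}$. Each of the $n^2$ small demands is then carried for fewer than $(l+1)n^2$ periods and has size at most $1/((l+1)n^4)$. The total holding cost is again at most 1, so (5) and (6) follow. $\square$

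## 5 Conclusion

We have derived the lower bound of 2 for all deterministic on-line lot-sizing heuristics from one recursion and three direct cost estimates. The horizon is fixed in advance and may be known to the heuristic. We chose the parameters to keep the estimates short, and the resulting horizon is very long. The proof does not determine how quickly the best attainable ratio for a horizon of $T$ periods approaches 2.
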